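\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
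\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\alg}{\texttt{Multiscale-SVRG}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Diff}{\mathsf{Diff}}

\title{The Optimal Trade-off Between Communication and Computation\\ for Distributed Optimization in Networks with Similar Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization over a network consumes two resources: rounds of communication and local gradient evaluations. Similarity of the local losses is known to save the first, and variance reduction the second. This paper determines how much of both can be saved at once.

Let $n$ agents hold $m$ smooth convex sample losses each. Let the global loss be $\sigma$-strongly convex, let $\kappa$ be the condition number, and let the local Hessians differ from the global one by at most $\beta$. Consider any connected graph, with diameter $D$ and root-mean-square radius $\rho$. Up to logarithmic and subpolynomial factors, we show that $R_0=D+\rho\sqrt{\beta/\sigma}$ rounds are necessary, and that with $R\ge R_0$ rounds the optimal number of parallel gradient steps is
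\[
m+\sqrt{\kappa}+\frac{\sqrt{m\kappa}}{n}+\sqrt{\frac mn\min\Big\{\kappa,\frac{m\beta}{\sigma}\Big\}}+\min\Big\{\frac{\kappa}{R},\sqrt{m\kappa}\Big\}.
\]
The upper bound is dimension-free and holds for non-quadratic losses. The lower bound holds for randomized protocols with unrestricted messages and needs no span assumption. It follows that the two resources cannot in general be minimized together. It also follows that similarity saves computation: it can raise the parallel speedup of accelerated variance reduction from $\sqrt n$ to $n$.
\end{abstract}

\section{Introduction}

In decentralized learning, the data are spread over agents who exchange messages only with their neighbors. The cost of training has two parts, the number of communication rounds and the computation done between them. Each part has its own remedy. When the local losses have similar Hessians, approximate Newton methods such as DANE \cite{SSZ14} need few rounds, because an agent can use its own loss as a model of the global one. When the local losses are finite sums, variance-reduced methods such as SVRG \cite{JZ13} need few sample gradients.

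Li, Cen, Chen and Chi \cite{LCCC20} brought the two remedies together in the network setting. Their goal was to be efficient in both resources at once. Their \texttt{Network-SVRG} converges in logarithmically many iterations when the data are sufficiently homogeneous. Their experiments show that the number of rounds first falls as the local work per round grows, and then levels off.

Later work has accelerated both remedies, but to our knowledge the joint problem has remained open. Can one algorithm have both the fewest rounds and the least computation? If not, what is the exchange rate, and how does it depend on the graph and on the similarity of the data?

\subsection{Our Contributions}

We answer these questions for every connected graph and every degree of similarity, up to logarithmic and subpolynomial factors. With the notation of the abstract, which is made precise in Section~\ref{sec:form}, define
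\begin{equation}\label{eq:R0T0}
R_0:=D+\rho\sqrt{\frac{\beta}{\sigma}},\qquad
T_0:=m+\sqrt{\kappa}+\frac{\sqrt{m\kappa}}{n}+\sqrt{\frac mn\min\Big\{\kappa,\frac{m\beta}{\sigma}\Big\}},
\end{equation}
and
\begin{equation}\label{eq:front}
T_\star(R):=T_0+\min\Big\{\frac{\kappa}{R},\sqrt{m\kappa}\Big\}.
\end{equation}
Up to such factors, $R$ rounds and $T$ parallel gradient steps suffice if and only if $R\ge R_0$ and $T\ge T_\star(R)$.

\paragraph{Algorithmic developments.}
We introduce \alg, which solves a hierarchy of increasingly regularized problems. Each scale estimates gradient differences from a minibatch drawn in its own neighborhood of a root agent. Strongly regularized scales are visited often and use nearby agents. Weakly regularized scales are visited rarely and use most of the network. One parameter moves the algorithm along the whole curve \eqref{eq:front}.

\paragraph{Performance analysis.}
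Theorem~\ref{thm:upper} gives the upper bound and Theorem~\ref{thm:lower} the lower bound. Table~\ref{tab} compares them with earlier guarantees. They have three main consequences.
\begin{itemize}
\item \emph{The two resources conflict.} Unless $T$ reaches the single-machine cost $\sqrt{m\kappa}$, the product $RT$ must be at least about $\kappa$. This is true even if all agents hold the same data. It rules out simultaneous optimality by a polynomial factor (Corollary~\ref{cor:no}).
\item \emph{Similarity saves computation.} Without similarity, $n$ agents can reduce the term $\sqrt{m\kappa}$ only by a factor $\sqrt n$. For $\beta\le\sigma$, which includes the regime analyzed for \texttt{Network-SVRG}, they can reduce it by a factor $n$. The total work can then be polynomially smaller than the lower bound for general finite sums \cite{WS16}.
\item \emph{The topology only sets the threshold.} The edges of the graph enter $R_0$ but not $T_\star$. Once $R\ge R_0$, a path uses its rounds as productively as a complete graph.
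\end{itemize}
The second consequence is the hardest to prove. Similarity bounds each sample Hessian in terms of the global Hessian, but for non-quadratic losses this geometry changes from point to point. We prove a dimension-free sampling inequality (Lemma~\ref{lem:sample}) that needs no bound on how fast it changes. We then show that acceleration tolerates the resulting errors, although they may be large in the Euclidean norm.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Rounds & Computation steps & $\beta$\\ \hline\hline
\texttt{Network-SVRG} \cite{LCCC20} & $(1-\alpha_0)^{-1/2}$ & $m+\kappa$ & $\le\sigma/200$\\ \hline
Accelerated SPDO \cite{TJRS25} & $\sqrt{\beta/\sigma}\,(1-\alpha_0)^{-1/2}$ & $m\sqrt\kappa$ & $\ge\sigma$\\ \hline
Minibatch Katyusha \cite{AZ18} on a tree & $D\sqrt\kappa$ & $m+\sqrt\kappa+\sqrt{m\kappa/n}$ & any\\ \hline
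\alg{} (Theorem~\ref{thm:upper}) & any $R\ge R_0$ & $T_\star(R)$ & any\\ \hline
Lower bound (Theorem~\ref{thm:lower}) & $R\ge R_0$ & $T\ge T_\star(R)$ & any\\ \hline
\end{tabular}
\caption{Costs up to logarithmic factors and, for \alg, the subpolynomial factor \eqref{eq:Lambda}. Here $\alpha_0$ is the mixing rate of a symmetric gossip matrix. One has $\rho\le D=O\big((1-\alpha_0)^{-1/2}\log n\big)$. A full local gradient counts as $m$ steps.}
\label{tab}
\end{table}

\subsection{Related Work}

The dependence $\sqrt{\beta/\sigma}$ in the number of rounds was shown to be necessary in \cite{AS15}, and the role of graph distances was identified in \cite{SBBLM17}. Near-optimal round complexity under similarity on networks was obtained in \cite{TSCG22}. Gradient sliding \cite{KBBGS22} and its decentralized counterpart \cite{TJRS25} attain it with $O(\sqrt\kappa\log(1/\varepsilon))$ full local gradients. These results correspond to $m=1$, where \eqref{eq:front} shows no conflict between the two resources. Sampling agents under similarity reduces a different cost, the total number of agent contacts \cite{KJ23,LHYZ23}.

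Accelerated finite-sum methods that do not use similarity include \cite{AZ18,HBM21,LCL24}. Distributed SVRG has also been analyzed under random allocation of the data \cite{LLMY17,Sha16}. Our assumptions are deterministic and samples are never moved. Trade-offs between rounds and local work are known for stochastic oracles with bounded variance \cite{WBSS21}; see \cite{KAK26} for recent results on networks. In that model the noise cannot be removed by a pass over the data.

The algorithm combines several known ideas. It uses accelerated proximal point iterations \cite{LMH15,FGKS15}, nested anchors for variance reduction \cite{ZXG18}, and a recursion in the style of multilevel preconditioning \cite{AV89}. For least squares, it is known that bounds on the sample Hessians relative to their mean speed up accelerated methods \cite{JKKNS18}. For general losses, the analysis of Bregman variance reduction in \cite{DEH21} needs an additional regularity assumption on the geometry. Our sampling inequality follows the familiar route of tracking the conjugate of a mirror map along a martingale \cite{RS17}. The additional ingredient is a radially averaged mirror map, in whose metric the sample losses are self-bounded in the sense of \cite{SST10}.

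The lower bound starts from Nesterov's quadratic chain \cite{Nes04}. We flatten and randomly rotate it as in \cite{WS16,WWSMS18}, and distribute its links as in \cite{AS15,LLMY17,SBBLM17}.

\paragraph{Paper organization and notations.}
Section~\ref{sec:form} defines the problem and the cost model. Section~\ref{sec:alg} presents the algorithm and its guarantee. Section~\ref{sec:lower} presents the lower bound and its consequences, and Section~\ref{sec:conc} concludes. The two theorems are proved in the appendix. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[n]=\{1,\dots,n\}$. The Bregman divergence is $\cD_F(\z,\x)=F(\z)-F(\x)-\ip{\nabla F(\x)}{\z-\x}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

\section{Problem Formulation and Preliminaries}\label{sec:form}

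\subsection{Network-Distributed Optimization}

There are $n\ge2$ agents at the vertices of a connected undirected graph, and $N=nm$ samples. The task is to minimize
\[
f(\x)=\frac1n\sum_{j=1}^nf_j(\x),\qquad f_j(\x)=\frac1m\sum_{i=1}^m\ell_{ji}(\x),\qquad \x\in\RR^d,
\]
where only agent $j$ can access $\ell_{j1},\dots,\ell_{jm}$. We write $f^\star=\min f$.

\begin{assumption}[smooth convex samples]\label{as:1}
Each $\ell_{ji}$ is twice continuously differentiable. Everywhere, $\bm0\preceq\nabla^2\ell_{ji}\preceq L\bI$ and $\nabla^2f\succeq\sigma\bI$, where $\sigma>0$ and $\kappa:=L/\sigma\ge2$.
\end{assumption}

\begin{assumption}[homogeneity]\label{as:2}
For some $\beta\in[0,L]$, one has $\|\nabla^2f_j(\x)-\nabla^2f(\x)\|\le\beta$ for all $j$ and $\x$.
\end{assumption}

Assumption~\ref{as:2} constrains only the local averages. Even when $\beta=0$, different agents may hold different samples, and their minimizers may be far apart.

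\begin{definition}[protocol]
The agents know the graph and $m,L,\sigma,\beta$, and they share a random seed. A protocol is a sequence of steps of two kinds, in an order determined by the seed.
\begin{itemize}
\item In a \emph{computation step}, each agent may query the value and gradient of one of its sample losses at one point.
\item In a \emph{communication round}, each agent may send a message to each neighbor.
\end{itemize}
An agent's queries, messages and output are arbitrary measurable functions of its \emph{history}, which consists of the seed, its query answers and the messages it has received. An $(R,T)$-protocol has at most $R$ rounds and $T$ computation steps.

A point $\x$ is $\varepsilon$-accurate if $f(\x)-f^\star\le\varepsilon(f(\bm0)-f^\star)$. A protocol is $\varepsilon$-accurate if, in every dimension and on every instance obeying Assumptions~\ref{as:1} and~\ref{as:2}, all agents output $\varepsilon$-accurate points with probability at least $3/4$.
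\end{definition}

\subsection{Preliminaries}

\paragraph{Graph parameters.}
Let $D$ be the diameter of the graph, and let
\[
\rho:=\min_{o\in[n]}\Big(\frac1n\sum_{j=1}^n\dist(o,j)^2\Big)^{1/2}.
\]
We call a minimizing vertex the \emph{root}. For example, $\rho\asymp n$ on a ring, $\rho\asymp\sqrt n$ on a square grid, and $\rho\asymp1$ on a star.

\paragraph{Measuring gradients against the objective.}
For a strongly convex function $F$, write $\oF=F-\min F$. For a tolerance $\eta>0$, define
\begin{equation}\label{eq:Omega}
\Omega^F_\eta(\g):=\sup_{\z,\z'}\big\{\ip{\g}{\z-\z'}-\eta\oF(\z)-\eta\oF(\z')\big\},\qquad
r^F_\eta(\x):=\Omega^F_\eta(\nabla F(\x)).
\end{equation}
If $F$ is quadratic with Hessian $\bm H$, then $\Omega^F_\eta(\g)=\g^\top\bm H^{-1}\g/\eta$. Thus the \emph{residual} $r^F_\eta$ is a global version of the squared Newton decrement. For general $F$, residuals at different tolerances need not be comparable within a constant, so we keep track of $\eta$ throughout.

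\begin{lemma}\label{lem:basic}
Let $F$ be differentiable and $\lambda$-strongly convex.
\begin{itemize}
\item[(a)] $\Omega^F_\eta(\g)$ is nonnegative, even and convex in $\g$, and nonincreasing in $\eta$. Also $\Omega^F_{s\eta}(s\g)=s\,\Omega^F_\eta(\g)$ for $s>0$, and $\Omega^F_{\eta+\eta'}(\g+\g')\le\Omega^F_\eta(\g)+\Omega^F_{\eta'}(\g')$.
\item[(b)] $\Omega^F_\eta(\g)\le\|\g\|^2/(\eta\lambda)$. If $F$ is $L'$-smooth, then $\Omega^F_\eta(\g)\ge\|\g\|^2/(\eta L')$.
\item[(c)] If $G$ is strongly convex and $\oF\le s\oG+w$ everywhere, with $s>0$, then $\Omega^G_{s\eta}(\g)\le\Omega^F_\eta(\g)+2\eta w$.
\item[(d)] If $\eta\le1/2$, then $\oF(\x)\le2r^F_\eta(\x)$ and $\cD_F(\z,\x)\le\frac32\oF(\z)+r^F_\eta(\x)$ for all $\x,\z$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (c) follow directly from \eqref{eq:Omega}. For (b), replace $\oF$ by its quadratic lower or upper bound around the minimizer. For (d), use $\ip{\nabla F(\x)}{\x-\z}\le\frac12\oF(\x)+\frac12\oF(\z)+r^F_\eta(\x)$. This gives the second claim. Taking $\z$ to be the minimizer and using convexity gives the first.
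\end{proof}

\section{\alg: Algorithm and Convergence}\label{sec:alg}

\subsection{The \texttt{Network-SVRG} Algorithm}

In \texttt{Network-SVRG} \cite{LCCC20}, an agent holds an anchor $\y$ and an estimate $\bs$ of $\nabla f(\y)$. It moves along the directions $\bs+\nabla\ell_{ji}(\x)-\nabla\ell_{ji}(\y)$, using its own samples. The method therefore works at two scales: the anchor gradient comes from the whole network, and the gradient differences come from a single sample. The differences are biased when $\beta>0$, and their variance limits the step size. These two effects are the source of the condition $\beta\lesssim\sigma$ and of the inner loop of length $O(\kappa)$.

\subsection{Algorithm Development}

Both bias and variance matter less when the objective is more strongly convex. We therefore use a sequence of scales $\sigma=\lambda_0<\lambda_1<\dots<\lambda_H$, and the function classes
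\[
\cF_h:=\Big\{f+\frac{\lambda_h-\sigma}{2}\|\cdot\|^2+\text{an affine function}\Big\}.
\]
Every $F\in\cF_h$ is $\lambda_h$-strongly convex and $(L+\lambda_h)$-smooth. A pair $(\x_0,\g_0)$ determines, up to an additive constant, one $F\in\cF_h$ with $\nabla F(\x_0)=\g_0$. The algorithm has two components.
\begin{itemize}
\item \emph{The estimator $\Diff_h(\x,\y)$.} Let $\cU_h$ be the first $u_h$ agents in a breadth-first search from the root. Draw $k_h$ independent uniform pairs $(j,i)$ from $\cU_h\times[m]$, and return the average of $\nabla\ell_{ji}(\x)-\nabla\ell_{ji}(\y)$ over them. To implement this, the root sends $\x,\y$ down the search tree. Each agent evaluates each of its distinct drawn samples at the two points and weights it by its multiplicity. Partial sums are then sent back up.
\item \emph{The solver $\Solve_h(\x_0,\g_0)$.} It runs accelerated proximal point iterations on the function $F\in\cF_h$ determined by its input. Each proximal subproblem lies in $\cF_{h+1}$ and is solved by repeated calls to $\Solve_{h+1}$. Each call receives a fresh gradient estimate from $\Diff_h$ and treats it as exact.
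\end{itemize}
The method is given in Algorithm~\ref{alg}. Every message contains at most two vectors.

\begin{algorithm}[ht]
\caption{\alg{} (executed at the root)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\x=\bm0$.
\FOR{$\lceil\log_4(128\kappa/\varepsilon)\rceil$ epochs}
\STATE Compute $\nabla f(\x)$ exactly over the search tree, and set $\x\leftarrow\Solve_0(\x,\nabla f(\x))$.
\ENDFOR
\STATE Broadcast $\x$ to all agents.\medskip
\STATE \textbf{procedure} $\Solve_h(\x_0,\g_0)$:
\STATE If $h=H$, \textbf{return} $\x_0-\g_0/\lambda_H$.
\STATE Set $\mu=\lambda_{h+1}-\lambda_h$, $\theta=q_h^{-1/2}$ and $\x_{-1}=\x_0$.
\FOR{$t=0,\dots,J_h$}
\STATE $\y_t=\x_t+\frac{1-\theta}{1+\theta}(\x_t-\x_{t-1})$ and $\bv_0=\x_0$.
\FOR{$i=0,\dots,I_h-1$}
\STATE $\bs_i=\g_0+\Diff_h(\bv_i,\x_0)+(\lambda_h-\sigma)(\bv_i-\x_0)+\mu(\bv_i-\y_t)$.
\STATE $\bv_{i+1}=\Solve_{h+1}(\bv_i,\bs_i)$.
\ENDFOR
\STATE $\x_{t+1}=\bv_{I_h}$.
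\ENDFOR
\STATE \textbf{return} $\x_{J_h+1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Key Parameters}

The scales, precisions and loop lengths are
\[
q_h=2^{h+6},\qquad\lambda_{h+1}=q_h\lambda_h,\qquad\delta_h=q_h^{-10},\qquad J_h=\lceil12\sqrt{q_h}\log q_h\rceil,\qquad I_h=10\log_2q_h,
\]
and $H$ is the first index with $\lambda_H\ge8L$. The batch sizes are
\begin{equation}\label{eq:batch}
k_h=\Big\lceil\frac{2\cdot10^5\,b_h\log^2(2+\kappa)}{\delta_h^2}\Big\rceil,\qquad
b_h=1+\min\Big\{\frac{L}{\lambda_h},\ m\Big(1+\frac{\beta}{\lambda_h}\Big)\Big\}.
\end{equation}
The first entry of the minimum is the usual batch size of variance reduction. The second is the saving due to similarity.

Given a target $R$ for the number of rounds, $u_h$ is the smallest $u\in[n]$ such that
\begin{equation}\label{eq:u}
u\ge\min\big\{n,\ R\sqrt{\sigma/\lambda_h}\big\}\qquad\text{and}\qquad12\beta\,(1-u/n)\le\delta_h\lambda_h.
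\end{equation}
The first condition recruits as many agents as the budget of rounds allows. The second keeps the bias small. We have not tried to optimize any constant.

\subsection{Theoretical Guarantees of \alg}

For a sufficiently large absolute constant $C$ and $x\ge1$, let
\begin{equation}\label{eq:Lambda}
\Lambda(x):=\exp\Big(C\sqrt{\log(x+3)}\,\log\log(x+3)\Big).
\end{equation}
This is $x^{o(1)}$ as $x\to\infty$. The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}[upper bound]\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $R\ge R_0$ and $\varepsilon\in(0,1)$. The output of \alg{} satisfies $\EE f(\x)-f^\star\le\frac\varepsilon8(f(\bm0)-f^\star)$. The algorithm uses at most
\[
\Lambda(R)\,R\,\log(\kappa/\varepsilon)\ \text{ rounds}\qquad\text{and}\qquad
\Lambda(\kappa)\,T_\star(R)\,\log(\kappa/\varepsilon)\ \text{ computation steps in expectation.}
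\]
\end{theorem}

If the algorithm is stopped when its computation exceeds eight times this bound, two applications of Markov's inequality show that it is an $\varepsilon$-accurate protocol.

\section{A Matching Lower Bound and Its Consequences}\label{sec:lower}

The next theorem, proved in Appendix~\ref{app:lower}, shows that every term of \eqref{eq:R0T0} and \eqref{eq:front} is needed.

\begin{theorem}[lower bound]\label{thm:lower}
Fix any connected graph with $n\ge2$ vertices, any $m\ge1$, $\kappa\ge2$ and $\beta\in[0,L]$, and any $\varepsilon\in(0,1/20]$. Every $\varepsilon$-accurate $(R,T)$-protocol satisfies
\[
R\ge c\Big(D+\frac{\rho}{\log n}\sqrt{\frac\beta\sigma}\Big)\qquad\text{and}\qquad
T\ge c\Big(T_0+\min\Big\{\frac{\kappa}{R\log n},\sqrt{m\kappa}\Big\}\Big).
\]
This remains true if every sample loss is required to be $\sigma$-strongly convex.
\end{theorem}

In the rest of this section, $\approx$ means equality up to factors $(n\kappa)^{o(1)}\log(1/\varepsilon)$.

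\paragraph{Simultaneous optimality.}
The least possible number of rounds is $\approx R_0$, and the least possible computation is $\approx T_0$. Both can be attained by one protocol exactly when $T_\star(R_0)\approx T_0$. This holds on rings and square grids whenever $\beta\ge L/m$, because then $\kappa/R_0\le\sqrt{m\kappa}/\rho\lesssim\sqrt{m\kappa/n}\le T_0$. On well-connected graphs it can fail, even at the level $\beta=L/\sqrt m$ suggested by the statistical model in \cite[Remark~2]{LCCC20}.

\begin{corollary}\label{cor:no}
On a star, let $n=m$, $\kappa=m^2$, $\beta=L/\sqrt m$ and $\varepsilon=1/20$. There is an $\varepsilon$-accurate protocol with $m^{3/4+o(1)}$ rounds, and there is one with $m^{1+o(1)}$ computation steps. However, every $\varepsilon$-accurate protocol with at most $m^{3/4+o(1)}$ rounds needs $m^{5/4-o(1)}$ computation steps.
\end{corollary}

\begin{proof}
Here $R_0\asymp m^{3/4}$ and $T_\star(R)\asymp m+\min\{m^2/R,m^{3/2}\}$. Apply Theorem~\ref{thm:upper} with $R=R_0$ and with $R=R_0+m$, and then apply Theorem~\ref{thm:lower}.
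\end{proof}

\paragraph{Effects of local computation.}
Figure~3 of \cite{LCCC20} plots the number of rounds against the amount of local work per round. The optimal worst-case curve is as follows.

\begin{corollary}\label{cor:S}
Suppose that at most $S$ consecutive computation steps are allowed, where $1\le S\le m$. For $\varepsilon\le1/20$, the least number of rounds of an $\varepsilon$-accurate protocol is
\[
\approx\ D+\rho\sqrt{\frac\beta\sigma}+\sqrt{\frac\kappa S}+\frac{T_0}{S}.
\]
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with $R=R_0+\sqrt{\kappa/S}$, and insert an idle round after every $S$ computation steps. For the lower bound, combine Theorem~\ref{thm:lower} with $T\le S(R+1)$ and $\sqrt{m\kappa}/S\ge\sqrt{\kappa/S}$.
\end{proof}

\paragraph{Effects of data homogeneity on computation.}
If $\beta\ge L/m$, then $T_0\asymp m+\sqrt\kappa+\sqrt{m\kappa/n}$, the cost of minibatch Katyusha. If $\beta\le\sigma$, then $T_0\asymp m+\sqrt\kappa+\sqrt{m\kappa}/n$. For instance, when $n=\sqrt m$ and $\kappa=m^2$, these are $m^{5/4}$ and $m$. In the second case all agents together evaluate $m^{3/2+o(1)}$ gradients, whereas a general sum of $N$ losses requires order $\sqrt{N\kappa}=m^{7/4}$.

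\begin{remark}
The lower bound is a worst-case statement over the class defined by Assumptions~\ref{as:1} and~\ref{as:2}, in sufficiently high dimension. Further structure, such as a small dimension or a random allocation of the samples, may allow faster methods.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have determined which combinations of communication and computation suffice for strongly convex empirical risk minimization with similar data on an arbitrary network. Up to logarithmic and subpolynomial factors, the graph and the similarity set a threshold $R_0$ on the number of rounds. Beyond that threshold, the optimal computation follows the curve \eqref{eq:front} on every graph.

The constants in \alg{} are very large, and we present it as a proof of achievability rather than as a practical method. It also uses a spanning tree of a fixed graph. Two natural open problems are to replace $\Lambda$ by a polylogarithmic factor, and to attain the same curve by a gossip method with no root.

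\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The proof rests on two lemmas. The first, proved in Appendix~\ref{app:est}, bounds the error of the estimator.

\begin{lemma}\label{lem:est}
Fix $h<H$, $F\in\cF_h$ and $\x,\y\in\RR^d$. The error $\bxi=\Diff_h(\x,\y)-(\nabla f(\x)-\nabla f(\y))$ satisfies
\[
\EE\,\Omega^F_{\delta_h}(\bxi)\le\delta_h\big(r^F_{1/2}(\x)+r^F_{1/2}(\y)\big).
\]
\end{lemma}

The second, proved in Appendix~\ref{app:solve}, shows that the solver contracts the residual. Define the tolerances
\[
\eta_h^\pm:=\frac14\pm\sum_{i<h}\frac4{q_i}\ \in\ \Big[\frac18,\frac38\Big].
\]

\begin{lemma}\label{lem:solve}
Fix $h\le H$, $F\in\cF_h$ and $\x_0\in\RR^d$. The point $\x^+=\Solve_h(\x_0,\nabla F(\x_0))$ satisfies
\[
\EE\,r^F_{\eta_h^-}(\x^+)\le\tfrac14\,r^F_{\eta_h^+}(\x_0).
\]
\end{lemma}

\paragraph{Step 1: accuracy.}
We have $f\in\cF_0$ and $\eta_0^\pm=1/4$. Hence each epoch divides $\EE\,r^f_{1/4}(\x)$ by at least four. By Lemma~\ref{lem:basic}(b),
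\[
r^f_{1/4}(\bm0)\le4\|\nabla f(\bm0)\|^2/\sigma\le8\kappa(f(\bm0)-f^\star).
\]
By Lemma~\ref{lem:basic}(d), the expected gap after $e$ epochs is at most $16\kappa4^{-e}(f(\bm0)-f^\star)$. This proves the accuracy claim.

It remains to bound the cost of one epoch. The exact gradient takes $m$ computation steps and at most $2D$ rounds, and the final broadcast takes at most $D$ rounds. All other costs arise in the estimators.

\paragraph{Step 2: the number of calls.}
A call to $\Solve_i$ makes $(J_i+1)I_i\le C\sqrt{q_i}\,(i+6)^2$ calls to $\Diff_i$, and equally many to $\Solve_{i+1}$. The number $N_h$ of calls to $\Diff_h$ in an epoch therefore satisfies
\begin{equation}\label{eq:calls}
N_h\le(h+2)^{C(h+1)}\sqrt{\lambda_h/\sigma}.
\end{equation}
Since $\lambda_h/\sigma=2^{h(h+11)/2}$, we have $H\lesssim\sqrt{\log\kappa}$.

\paragraph{Step 3: rounds.}
A call to $\Diff_h$ takes $2d_h$ rounds, where $d_h$ is the largest distance from the root to an agent of $\cU_h$. If $u_h=1$, then $d_h=0$. Otherwise $u_h-1$ violates one of the conditions in \eqref{eq:u}.
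\begin{itemize}
\item If it violates the first, then $d_h\le u_h-1<R\sqrt{\sigma/\lambda_h}$.
\item If it violates the second, then $(n-u_h+1)/n>\delta_h\lambda_h/(12\beta)$. At least $n-u_h+1$ agents are at distance $d_h$ or more from the root. Hence $d_h^2\le12\beta\rho^2/(\delta_h\lambda_h)$.
\end{itemize}
Because $R\ge\rho\sqrt{\beta/\sigma}$, in all cases $d_h\le4q_h^5R\sqrt{\sigma/\lambda_h}$. As $d_h$ is an integer, it vanishes unless $h\le C\sqrt{\log(R+3)}$. Summing over these scales and using \eqref{eq:calls} gives $\sum_h2d_hN_h\le\Lambda(R)R$.

\paragraph{Step 4: computation.}
Let $X_j$ be the number of draws that fall on agent $j\in\cU_h$ in one call. Then $\EE e^{X_j}\le e^{2k_h/u_h}$, and so
\[
\EE e^{\max_jX_j}\le1+u_h(e^{2k_h/u_h}-1)\le(1+2k_h)e^{2k_h/u_h}.
\]
By Jensen's inequality, $\EE\max_jX_j\le2k_h/u_h+\log(1+2k_h)$. The call takes at most $2\min\{m,\max_jX_j\}$ steps. We now use \eqref{eq:batch}, \eqref{eq:calls}, $b_h\le1+\kappa$ and $\lambda_h<8L$. They show that the expected cost of all the estimators in an epoch is at most
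\[
\Lambda(\kappa)\Big(\sqrt\kappa+\max_{h<H}Q_h\Big),\qquad Q_h:=\sqrt{\frac{\lambda_h}\sigma}\,\min\Big\{m,\frac{b_h-1}{u_h}\Big\}.
\]
It suffices to show that $Q_h\lesssim T_\star(R)$. There are two cases.
\begin{itemize}
\item Suppose $\lambda_h\ge\beta$. Then $b_h-1\le\min\{L/\lambda_h,2m\}\le\sqrt{2mL/\lambda_h}$, so $Q_h\le\sqrt{2m\kappa}/u_h$. If $u_h=n$, this is $\lesssim T_0$. Otherwise $u_h\ge R\sqrt{\sigma/\lambda_h}$, and $b_h-1\le L/\lambda_h$ gives $Q_h\le\kappa/R$. Thus $Q_h\le\min\{\kappa/R,\sqrt{2m\kappa}\}$.
\item Suppose $\lambda_h<\beta$. Then \eqref{eq:u} forces $u_h\ge n/2$, and $b_h-1\le2\min\{L,m\beta\}/\lambda_h$. Bounding the minimum in $Q_h$ by the geometric mean gives $Q_h\le2\sqrt{(m/n)\min\{\kappa,m\beta/\sigma\}}\le2T_0$.
\end{itemize}
Enlarging the constant in \eqref{eq:Lambda} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

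Fix an $\varepsilon$-accurate $(R,T)$-protocol. By appending idle rounds we may assume that it has exactly $R$ rounds.

The hard instances are chains whose $t$th link is placed in the samples of a set $A_t\subseteq[n]\times[m]$. We measure progress by giving each agent a \emph{rank}, initially $1$. When an agent of rank $t$ queries a sample in $A_t$, its rank becomes $t+1$. In a round, each agent takes the largest rank among itself and its neighbors. A \emph{rank-$t$ query} is one made by an agent whose rank just before the query is $t$. The following lemmas are proved in Appendices~\ref{app:chain} and~\ref{app:graph}.

\begin{lemma}\label{lem:chain}
There is an absolute constant $c_0>0$ with the following property. Let $A_1,A_2,\dots$ be independent random sets, each of cardinality $pN$. Let $p_{jt}$ be the fraction of agent $j$'s samples that lie in $A_t$. Suppose that $0<w\le c_0L$, that $w|p_{jt}-p|\le c_0\beta$ always holds, and that
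\[
M:=\big\lfloor\sqrt{pw/\sigma}\big\rfloor\ge1.
\]
Then there is a random instance with $\sigma$-strongly convex samples that obeys Assumptions~\ref{as:1} and~\ref{as:2}. There are also auxiliary runs $\mathsf E_1,\dots,\mathsf E_M$ of the protocol, and an event $\mathcal G$ of probability at least $0.99$, such that the following hold.
\begin{itemize}
\item[(i)] The run $\mathsf E_t$, with its ranks capped at $t$, is determined by $A_1,\dots,A_{t-1}$ and by a random element $\omega$ that is independent of all the sets and common to all $t$.
\item[(ii)] On $\mathcal G$, whenever an agent has rank at most $t\le M$ in the true run, it has the same history and rank in $\mathsf E_t$.
\item[(iii)] On $\mathcal G$, an agent whose final rank is at most $M$ does not output a $\frac1{20}$-accurate point.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:graph}
There are disjoint vertex sets $\cU,\cV$ with $|\cU|=|\cV|$ and $\dist(\cU,\cV)\sqrt{|\cU|/n}\ge c\rho/\log n$.
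\end{lemma}

\paragraph{Step 1: $R\ge D$ and $T\ge m/2$.}
Take $d=1$ and let every sample loss be $\sigma x^2/2$. Then add $x$ or $-x$ to one sample. No point is $\varepsilon$-accurate for both signs.

Place this sample at one end of a diameter. If $R<D$, the output at the other end does not depend on the sign. The protocol then fails with probability at least $1/2$ for one of the signs.

Next choose the sample and the sign uniformly at random. If $T<m/2$, the run with no linear term queries fewer than $N/2$ samples. With probability more than $1/2$ it misses the chosen sample, and the true run then coincides with it. The failure probability therefore exceeds $1/4$.

In the steps below we use $M\ge\sqrt{pw/\sigma}-1$, and these two bounds absorb the term $-1$. They also cover the case $M=0$.

\paragraph{Step 2: tracks.}
By Lemma~\ref{lem:chain}(iii), with probability at least $0.74$ the event $\mathcal G$ holds and rank $M+1$ is reached. Call this event $\mathcal S$.

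A \emph{track} is a sequence $j_0,\dots,j_R$ of agents in which consecutive terms are equal or adjacent. Its queries are those that $j_r$ makes after exactly $r$ rounds, for $0\le r\le R$. A track has at most $T$ queries, and the rank is nondecreasing along it. On $\mathcal S$, start from an agent of final rank at least $M+1$ and go back in time. At each round, move to an agent in the closed neighborhood that supplied the maximum rank. This produces a \emph{complete} track, along which each increase $t\to t+1$ with $t\le M$ is caused by a query of the track.

Take $A_t=[n]\times[m]$ and $w=c_0L$. A complete track shows that $T\ge M$, so $T\gtrsim\sqrt\kappa$.

Next take $w=c_0\beta$, with $A_t=\cU\times[m]$ for odd $t$ and $A_t=\cV\times[m]$ for even $t$, where $\cU,\cV$ come from Lemma~\ref{lem:graph}. A complete track alternates between the two sets, so $R\ge(M-1)\dist(\cU,\cV)$. Since $R\ge D\ge\dist(\cU,\cV)$, we get
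\[
3R\ge(M+1)\dist(\cU,\cV)\gtrsim\frac{\rho}{\log n}\sqrt{\frac\beta\sigma}.
\]

\paragraph{Step 3: total work.}
Let each $A_t$ be uniform among $k$ fixed disjoint sets. Order the rank-$t$ queries of $\mathsf E_t$ by time, breaking ties by agent. Call $t$ \emph{slow} if none of the first $\lfloor k/2\rfloor$ of them touches $A_t$; if there are fewer, use all of them. By (i), $t$ is slow with probability at least $1/2$ given $\omega,A_1,\dots,A_{t-1}$. The expected number of slow indices in $[M]$ is thus at least $M/2$. So there are at least $M/4$ of them with probability at least $1/3$, and this event intersects $\mathcal S$.

By (ii), the true run makes the same queries as $\mathsf E_t$ up to and including the step in which rank $t+1$ first appears. On $\mathcal S$, each slow $t$ therefore accounts for at least $k/2$ rank-$t$ queries. Hence
\[
nT\ge Mk/8.
\]
We apply this twice.
\begin{itemize}
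\item Let $A_t=[n]\times\{i_t\}$ with $i_t$ uniform in $[m]$, and $w=c_0L$. Then $k=m$ and $p_{jt}=p=1/m$. This gives $T\gtrsim\sqrt{m\kappa}/n$.
\item Let $A_t$ be one uniformly random sample, and $w=c_0\min\{L,m\beta\}$. Then $k=N$, $p=1/N$ and $|p_{jt}-p|\le1/m$. This gives $T\gtrsim\sqrt{(m/n)\min\{\kappa,m\beta/\sigma\}}$.
\end{itemize}
Together with Steps 1 and 2, these show that $T\gtrsim T_0$.

\paragraph{Step 4: the trade-off.}
Let $k=\min\{m,\lfloor c_1\kappa/(R\log n)^2\rfloor\}$ for a small absolute constant $c_1$. If $k=0$, then $\kappa/(R\log n)\lesssim\sqrt\kappa$, and Step 2 suffices.

Otherwise, fix $k$ disjoint blocks in $[m]$ of size $\lfloor m/k\rfloor$. Let $A_t$ be $[n]$ times a uniformly random block, and let $w=c_0L$. Then $p_{jt}=p\ge1/(2k)$. If $c_1$ is small enough, then
\[
M\gtrsim\sqrt{\kappa/k}\qquad\text{and}\qquad M\ge8(R+2)\log n.
\]

For a fixed track, call $t$ \emph{slow for the track} if none of its first $\lfloor k/2\rfloor$ rank-$t$ queries in $\mathsf E_t$ touches $A_t$. As before, this has conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, fewer than $M/4$ indices are slow for the track with probability at most $e^{-M/8}$. There are at most $n^{R+1}$ tracks. So with probability at least $1-1/n\ge1/2$, every track has at least $M/4$ slow indices. This event intersects $\mathcal S$.

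On the intersection, consider a complete track. By (ii), its true rank-$t$ queries form an initial segment of its rank-$t$ queries in $\mathsf E_t$. It therefore spends at least $k/2$ queries on each slow index. We conclude that
\[
T\ge\frac{Mk}8\gtrsim\sqrt{\kappa k}\gtrsim\min\Big\{\sqrt{m\kappa},\frac{\kappa}{R\log n}\Big\}.
\]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:est}}\label{app:est}

\subsection{A sampling inequality}

\begin{lemma}\label{lem:sample}
Let $F$ be a $C^2$ function, and let $\psi$ be a random $C^2$ function that takes finitely many values. Suppose that at every point the Hessians of $F$ and $\psi$ lie between $\lambda\bI$ and $\bar\kappa\lambda\bI$, where $\lambda>0$, and that
\[
\nabla^2\psi\preceq b\,\nabla^2F,\qquad\EE\,\nabla^2\psi\preceq3\,\nabla^2F.
\]
Fix $\x,\y$, and let $\bze_1,\dots,\bze_k$ be independent copies of $\bze=\nabla\psi(\x)-\nabla\psi(\y)$. If $0<\delta\le1$ and $k\ge4\cdot10^4\,b\log^2(1+\bar\kappa)/\delta^2$, then
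\[
\EE\,\Omega^F_\delta\Big(\frac1k\sum_{i=1}^k(\bze_i-\EE\bze)\Big)\le\delta r,\qquad r:=r^F_{1/2}(\x)+r^F_{1/2}(\y).
\]
\end{lemma}

\begin{proof}
Let $\x^\star$ minimize $F$. By Lemma~\ref{lem:basic}(d),
\begin{equation}\label{eq:twoD}
\cD_F(\z,\x)+\cD_F(\z,\y)\le3\oF(\z)+r\qquad\text{for all }\z.
\end{equation}

\emph{Step 1: the mirror map.} For $\ba\in\{\x,\y\}$, write $\ba_s=\ba+s(\z-\ba)$ and $w(s)=1-s+1/\bar\kappa$. Define
\[
\Psi_{\ba}(\z):=\int_0^1\frac{\cD_F(\ba_s,\ba)}{s^2w(s)}\,ds,\qquad\text{so that}\qquad\nabla^2\Psi_{\ba}(\z)=\int_0^1\frac{\nabla^2F(\ba_s)}{w(s)}\,ds.
\]
Differentiation under the integral is valid because $\nabla^2F$ is bounded and continuous. The function $\Psi:=\Psi_{\x}+\Psi_{\y}$ is nonnegative, $C^2$ and strongly convex.

Convexity and the Hessian bounds give $\cD_F(\ba_s,\ba)\le\min\{s,\bar\kappa s^2\}\,\cD_F(\z,\ba)$. Moreover,
\[
\int_0^1\frac{\min\{1/s,\bar\kappa\}}{w(s)}\,ds\le\int_0^1\frac{2\,ds}{(s+1/\bar\kappa)(1-s+1/\bar\kappa)}\le4\log(1+\bar\kappa)=:A.
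\]
Note that $A\ge1$. With \eqref{eq:twoD}, we obtain
\begin{equation}\label{eq:Psi}
\Psi+\oF\le4A\oF+Ar.
\end{equation}

\emph{Step 2: self-boundedness.} Let $\Gamma_{\ba}(\z)=\cD_\psi(\z,\ba)$. Taylor's formula and the Hessian bounds on $\psi$ give
\[
\int_0^1w(s)\,(\z-\ba)^\top\nabla^2\psi(\ba_s)(\z-\ba)\,ds\le\Gamma_{\ba}(\z)+\lambda\|\z-\ba\|^2\le3\Gamma_{\ba}(\z).
\]
Also $\ip{\nabla\Gamma_{\ba}(\z)}{\bv}=\int_0^1\bv^\top\nabla^2\psi(\ba_s)(\z-\ba)\,ds$ for every $\bv$. We apply the Cauchy--Schwarz inequality with weights $w$ and $1/w$, and then use $\nabla^2\psi\preceq b\nabla^2F$. This yields
\[
\ip{\nabla\Gamma_{\ba}(\z)}{\bv}^2\le3b\,\Gamma_{\ba}(\z)\cdot\bv^\top\nabla^2\Psi_{\ba}(\z)\bv.
\]
Put $\Gamma=\Gamma_{\x}+\Gamma_{\y}$. The key observation is that $\bze=\nabla\Gamma_{\y}(\z)-\nabla\Gamma_{\x}(\z)$ at \emph{every} point $\z$. Using the Cauchy--Schwarz inequality once more, we find that for every $\z$ and every $\bm P\succeq\nabla^2\Psi(\z)$,
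\begin{equation}\label{eq:self}
\bze^\top\bm P^{-1}\bze\le3b\,\Gamma(\z),\qquad\nabla\Gamma(\z)^\top\bm P^{-1}\nabla\Gamma(\z)\le3b\,\Gamma(\z).
\end{equation}
For fixed $\z$, the bound on $\EE\nabla^2\psi$ and \eqref{eq:twoD} give
\begin{equation}\label{eq:meanG}
\EE\,\Gamma(\z)\le9\big(\oF(\z)+r\big).
\end{equation}

\emph{Step 3: the potential.} Let $\gamma=(37bk)^{-1/2}$. Since $k\ge b$, we have $3b\gamma\le1$. Let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs, and define
\[
\bth_t=\gamma\sum_{i\le t}\epsilon_i\bze_i,\qquad
\Phi_t(\bth)=\max_{\z}\Big\{\ip{\bth}{\z-\x^\star}-\Psi(\z)-\frac tk\oF(\z)\Big\}.
\]
Let $\z_t(\bth)$ be the maximizer. By the inverse function theorem, $\z_t$ is $C^1$. Its Jacobian and $\nabla^2\Phi_t$ both equal $\bm P^{-1}$, where $\bm P$ is the Hessian of $\Psi+\frac tk\oF$ at $\z_t(\bth)$.

Fix $\bth$ and $\psi$, and put $\z(s)=\z_t(\bth+s\gamma\bze)$ for $|s|\le1$. By \eqref{eq:self},
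\[
\Big|\frac{d}{ds}\Gamma(\z(s))\Big|=\gamma\,\big|\nabla\Gamma^\top\bm P^{-1}\bze\big|\le3b\gamma\,\Gamma(\z(s))\le\Gamma(\z(s)).
\]
Hence $\Gamma(\z(s))\le e\,\Gamma(\z(0))$, and
\[
\frac{d^2}{ds^2}\Phi_t(\bth+s\gamma\bze)=\gamma^2\bze^\top\bm P^{-1}\bze\le3eb\gamma^2\,\Gamma(\z(0)).
\]
Now take $\bth=\bth_{t-1}$. The point $\z=\z_t(\bth_{t-1})$ does not depend on the $t$th sample or its sign. Averaging over the sign removes the first-order term. Averaging over the sample, with \eqref{eq:meanG} and $27e/2<37$, gives
\[
\EE\big[\Phi_t(\bth_t)\mid\bth_{t-1}\big]\le\Phi_t(\bth_{t-1})+\frac{\oF(\z)+r}{k}\le\Phi_{t-1}(\bth_{t-1})+\frac rk.
\]
The last inequality uses $\z$ as a candidate in the maximum that defines $\Phi_{t-1}$. Since $\Phi_0(\bm0)\le0$, we conclude that $\EE\,\Phi_k(\bth_k)\le r$.

\emph{Step 4: conclusion.} By \eqref{eq:Psi},
\[
\EE\sup_{\z}\big\{\ip{\bth_k}{\z-\x^\star}-4A\oF(\z)\big\}\le r+Ar\le2Ar.
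\]
The same bound holds for $-\bth_k$, so $\EE\,\Omega^F_{4A}(\bth_k)\le4Ar$. Let $\tau=2/(k\gamma)=2\sqrt{37b/k}$. The condition on $k$ implies $4A\tau\le\delta$. By symmetrization for the convex function $\Omega^F_\delta$ and by Lemma~\ref{lem:basic}(a),
\[
\EE\,\Omega^F_\delta\Big(\frac1k\sum_i(\bze_i-\EE\bze)\Big)\le\EE\,\Omega^F_\delta(\tau\bth_k)\le\tau\,\EE\,\Omega^F_{4A}(\bth_k)\le\delta r.\qedhere
\]
\end{proof}

\subsection{Variance and bias of the estimator}

We drop the subscript $h$, and let $f_{\cU}$ be the average of $f_j$ over $j\in\cU$. The matrices $\nabla^2f_j-\nabla^2f$ have norm at most $\beta$ and sum to zero. With \eqref{eq:u}, this gives
\begin{equation}\label{eq:bias}
\|\nabla^2f_{\cU}-\nabla^2f\|\le\beta\min\Big\{1,\frac{n-u}u\Big\}\le2\beta\Big(1-\frac un\Big)\le\frac{\delta\lambda}6.
\end{equation}
Let $r=r^F_{1/2}(\x)+r^F_{1/2}(\y)$, and split $\bxi=(\bxi-\EE\bxi)+\EE\bxi$.

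For the centered part, let $\psi=\ell_{ji}+\frac\lambda2\|\cdot\|^2$ with $(j,i)$ uniform in $\cU\times[m]$. The added quadratic disappears upon centering. We have $\nabla^2F\succeq\lambda\bI$ and $\nabla^2F\succeq\nabla^2f$. Since all samples are convex,
\[
\nabla^2\ell_{ji}\preceq m\nabla^2f_j\preceq m(\nabla^2f+\beta\bI)\preceq m\Big(1+\frac\beta\lambda\Big)\nabla^2F.
\]
Also $\nabla^2\ell_{ji}\preceq(L/\lambda)\nabla^2F$. Thus $\nabla^2\psi\preceq b\nabla^2F$ with $b$ as in \eqref{eq:batch}. By \eqref{eq:bias}, $\EE\nabla^2\psi\preceq\nabla^2f+2\lambda\bI\preceq3\nabla^2F$. Lemma~\ref{lem:sample}, with $\bar\kappa=1+\kappa$ and with $\delta/2$ in place of $\delta$, gives
\[
\EE\,\Omega^F_{\delta/2}(\bxi-\EE\bxi)\le\delta r/2.
\]

For the bias, \eqref{eq:bias} gives $\|\EE\bxi\|\le\frac{\delta\lambda}6\|\x-\y\|$. By Lemma~\ref{lem:basic}(d), $\|\x-\y\|^2\le\frac4\lambda(\oF(\x)+\oF(\y))\le8r/\lambda$. Lemma~\ref{lem:basic}(b) then gives $\Omega^F_{\delta/2}(\EE\bxi)\le4\delta r/9$. Subadditivity completes the proof of Lemma~\ref{lem:est}. \qed

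\section{Proof of Lemma \ref{lem:solve}}\label{app:solve}

We use downward induction on $h$. For $h=H$, the Hessian of $F$ lies between $\lambda_H\bI$ and $\frac98\lambda_H\bI$, so $\|\nabla F(\x^+)\|\le\|\g_0\|/8$. By Lemma~\ref{lem:basic}(b), the output residual is at most $\|\g_0\|^2/(8\lambda_H)$, and the input residual is at least $\|\g_0\|^2/\lambda_H$. This proves the claim for $h=H$.

Now let $h<H$ and assume the claim for $h+1$. We write $\lambda,q,\delta,\eta^\pm,I,J$ for the quantities at scale $h$. Thus
\[
q\ge64,\qquad\delta=q^{-10},\qquad\mu=(q-1)\lambda,\qquad\eta_{h+1}^\pm=\eta^\pm\pm4/q.
\]
Let $\x^\star$ minimize $F$, and let $\Delta=r^F_{\eta^+}(\x_0)$. Below, (a)--(d) refer to Lemma~\ref{lem:basic}.

\subsection{Changing the scale}

For a point $\y$, let $G=F+\frac\mu2\|\cdot-\y\|^2\in\cF_{h+1}$ and $Y=\mu\|\y-\x^\star\|^2$. We claim that for all $\bv$ and all $\eta\le1/2$,
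\begin{equation}\label{eq:conv}
r^G_{\eta+2/q}(\bv)\le5q^2\big(r^F_\eta(\bv)+Y\big),\qquad r^F_{\eta+2/q}(\bv)\le5q^2\big(r^G_\eta(\bv)+Y\big).
\end{equation}
Since $0\le\min G-\min F\le Y/2$, every $\z$ satisfies
\begin{equation}\label{eq:FG}
\oF(\z)+\frac\mu2\|\z-\y\|^2\le\oG(\z)+\frac Y2,\qquad\oG(\z)\le\oF(\z)+\mu\|\z-\x^\star\|^2+Y.
\end{equation}
The first of these and (c) give
\begin{equation}\label{eq:up}
\Omega^G_\eta(\g)\le\Omega^F_\eta(\g)+\eta Y.
\end{equation}
Now $\nabla G(\bv)=\nabla F(\bv)+\mu(\bv-\y)$. By (b) and (d),
\[
\Omega^G_{2/q}\big(\mu(\bv-\y)\big)\le\frac q2\,\mu\|\bv-\y\|^2\le q\mu\|\bv-\x^\star\|^2+qY\le4q^2r^F_\eta(\bv)+qY.
\]
Adding this to \eqref{eq:up} with $\g=\nabla F(\bv)$ proves the first part of \eqref{eq:conv}.

For the second part, let $\tilde\z=\x^\star+q^{-2}(\z-\x^\star)$. We use \eqref{eq:FG}, the convexity of $F$, and $\mu\|\z-\x^\star\|^2\le2q\oF(\z)$. They give
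\[
\oG(\tilde\z)\le q^{-2}(1+2/q)\oF(\z)+Y.
\]
Insert two such points $\tilde\z,\tilde\z'$ in the definition of $\Omega^G_\eta$ and multiply by $q^2$. Since $\eta\le1/2$, this gives
\[
\Omega^F_{\eta+1/q}(\g)\le q^2\big(\Omega^G_\eta(\g)+Y\big).
\]
Moreover, by (b), \eqref{eq:FG} and (d),
\[
\Omega^F_{1/q}\big(\mu(\bv-\y)\big)\le q^2\mu\|\bv-\y\|^2\le q^2\big(4r^G_\eta(\bv)+Y\big).
\]
Adding the last two bounds with $\g=\nabla G(\bv)$ proves the second part of \eqref{eq:conv}.

\subsection{The inner loop}

Condition on the past up to the choice of $\y=\y_t$. Let $\bp$ minimize $G$, and set
\[
X=\Delta+Y,\qquad a_i=r^G_{\eta^++2/q}(\bv_i),\qquad a_i'=r^G_{\eta^--2/q}(\bv_i)\ge a_i.
\]
By \eqref{eq:conv}, $a_0\le5q^2X$.

We have $\bs_i=\nabla G(\bv_i)+\bxi_i$, where $\bxi_i$ is the error of $\Diff_h(\bv_i,\x_0)$. Let $w_i=\Omega^G_\delta(\bxi_i)$. By \eqref{eq:up}, Lemma~\ref{lem:est} and \eqref{eq:conv},
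\begin{equation}\label{eq:w}
\EE[w_i\mid\bv_i]\le\delta\big(r^F_{1/2}(\bv_i)+\Delta+Y\big)\le6\delta q^2(a_i+X).
\end{equation}

The recursive call works on $G_i=G+\ip{\bxi_i}{\cdot}\in\cF_{h+1}$, whose gradient at $\bv_i$ is exactly $\bs_i$. By the definition of $w_i$, we have $|\ip{\bxi_i}{\z-\bp}|\le\delta\oG(\z)+w_i$ for all $\z$. Hence $0\le G_i(\bp)-\min G_i\le w_i$, and
\begin{equation}\label{eq:tilt}
(1-\delta)\oG-w_i\le\overline{G_i}\le(1+\delta)\oG+2w_i.
\end{equation}
The tolerances satisfy
\[
\frac{\eta^++2/q+\delta}{1-\delta}\le\eta^+_{h+1}\le\frac12,\qquad(1+\delta)\eta^-_{h+1}+\delta\le\eta^--\frac2q,\qquad\eta^-_{h+1}\le\frac14.
\]
Therefore (a), (c) and the two sides of \eqref{eq:tilt} give, respectively,
\[
r^{G_i}_{\eta^+_{h+1}}(\bv_i)\le a_i+2w_i,\qquad a'_{i+1}\le r^{G_i}_{\eta^-_{h+1}}(\bv_{i+1})+2w_i.
\]
The call uses fresh samples, so the induction hypothesis applies conditionally on $\bv_i$ and $\bxi_i$. With \eqref{eq:w},
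\[
\EE[a'_{i+1}\mid\bv_i]\le\frac14a_i+\frac52\,\EE[w_i\mid\bv_i]\le\frac12a_i+15q^{-8}X.
\]
Since $2^{-I}=q^{-10}$, we get $\EE a'_I\le35q^{-8}X\le q^{-7}X$. By (d), $\mu\|\bv_I-\bp\|^2\le2\oG(\bv_I)\le4a'_I$. Thus, conditionally on the past,
\begin{equation}\label{eq:inner}
\EE\,r^G_{\eta^--2/q}(\x_{t+1})\le q^{-7}(\Delta+Y),\qquad\EE\,\mu\|\x_{t+1}-\bp\|^2\le4q^{-7}(\Delta+Y).
\end{equation}

\subsection{The outer loop}

Let $V(\y)=\min_{\z}\{\oF(\z)+\frac\mu2\|\z-\y\|^2\}$ be the Moreau envelope of $\oF$. It is $\mu$-smooth and $\mu\theta^2$-strongly convex, and $0\le V\le\oF$ with $V(\x^\star)=0$. The exact proximal point is the gradient step $\bp=\y_t-\nabla V(\y_t)/\mu$. Define
\[
\z_t=\x_{t-1}+\frac{\x_t-\x_{t-1}}\theta,\qquad\cE_t=V(\x_t)+\frac{\mu\theta^2}2\|\z_t-\x^\star\|^2,\qquad Y_t=\mu\|\y_t-\x^\star\|^2.
\]
Then $\y_t=(\x_t+\theta\z_t)/(1+\theta)$, so $Y_t\le2q\cE_t$. Also $\cE_0\le2\oF(\x_0)\le4\Delta$.

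If $\x_{t+1}$ were equal to $\bp$, this would be a step of Nesterov's method \cite{Nes04}, and $\cE_{t+1}\le(1-\theta)\cE_t$. We include the verification. Put $\g=\nabla V(\y_t)$. Then $\z_{t+1}=(1-\theta)\z_t+\theta\y_t-\g/(\mu\theta)$ and $V(\bp)\le V(\y_t)-\|\g\|^2/(2\mu)$. Expanding the square and using $\theta(\z_t-\y_t)=\y_t-\x_t$ gives
\begin{align*}
\cE_{t+1}\le{}&(1-\theta)\Big[V(\y_t)+\ip{\g}{\x_t-\y_t}+\frac{\mu\theta^2}2\|\z_t-\x^\star\|^2\Big]\\
&+\theta\Big[V(\y_t)+\ip{\g}{\x^\star-\y_t}+\frac{\mu\theta^2}2\|\y_t-\x^\star\|^2\Big]\le(1-\theta)\cE_t.
\end{align*}

Since $\|\nabla V\|^2\le2\mu V$, the function $\sqrt V$ is $\sqrt{\mu/2}$-Lipschitz. It follows that $\sqrt{\cE_{t+1}}$ is $\sqrt\mu$-Lipschitz as a function of $\x_{t+1}$. The actual iterate therefore satisfies
\[
\sqrt{\cE_{t+1}}\le(1-\theta/2)\sqrt{\cE_t}+\sqrt\mu\,\|\x_{t+1}-\bp\|.
\]
Let $e_t=(\EE\cE_t)^{1/2}$. Minkowski's inequality and \eqref{eq:inner} give
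\[
e_{t+1}\le\Big(1-\frac\theta2\Big)e_t+2q^{-7/2}\big(\sqrt\Delta+\sqrt{2q}\,e_t\big)\le\Big(1-\frac\theta4\Big)e_t+2q^{-7/2}\sqrt\Delta.
\]
By the choice of $J$, we obtain $e_J\le(2q^{-3}+8q^{-3})\sqrt\Delta$. Hence $\EE Y_J\le200q^{-5}\Delta\le4q^{-4}\Delta$. Finally, \eqref{eq:conv} and \eqref{eq:inner} at $t=J$ yield
\[
\EE\,r^F_{\eta^-}(\x_{J+1})\le5q^2\big(q^{-7}(\Delta+\EE Y_J)+\EE Y_J\big)\le25q^{-2}\Delta\le\Delta/4.
\]
This closes the induction. \qed

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

\subsection{The instance}

Let $W=pw$, and let $\nu\in(0,1)$ solve $(1-\nu)^2/\nu=\sigma/W$. Since $(1-\nu)^2/\nu\ge\log^2\nu$, we have $\nu^{2M}\ge e^{-2}$. We will choose an integer $K>M$, then a number $\tau>0$, and then the dimension $d$.

Let $\bu_1,\dots,\bu_K$ be a uniformly random orthonormal family in $\RR^d$, independent of the sets and the seed. Put $\ba_t=\bu_t-\bu_{t+1}$ for $t<K$, and $\ba_K=\sqrt{1-\nu}\,\bu_K$. Then $\sum_t\ba_t\ba_t^\top\preceq4\bI$. Consider the quadratic
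\[
f^\circ(\x)=\frac\sigma2\|\x\|^2-\frac{\sigma}{1-\nu}\ip{\bu_1}{\x}+\frac W2\sum_{t=1}^K\ip{\ba_t}{\x}^2.
\]
Substitution shows that its gradient vanishes at $\x^\circ=\sum_t\nu^{t-1}\bu_t$, and that $f^\circ(\x^\circ)=-\sigma/(2(1-\nu))$. Let $B=2/(1-\nu)$, so that $\|\x^\circ\|\le B$.

We use three auxiliary $C^2$ functions.
\begin{itemize}
\item $\varphi:\RR\to\RR$ is even and vanishes on $[-\tau,\tau]$. It has $0\le\varphi''\le1$, with $\varphi''=1$ outside $[-2\tau,2\tau]$. Thus $s^2/2-2\tau|s|\le\varphi(s)\le s^2/2$.
\item $\chi:\RR^d\to[0,1]$ is radial. It equals $1$ for $\|\x\|\le2B$ and $0$ for $\|\x\|\ge3B$, with $\|\nabla\chi\|\le C/B$ and $\|\nabla^2\chi\|\le C/B^2$.
\item $\Upsilon(\x)=\upsilon(\|\x\|)$, where $\upsilon=0$ on $[0,B]$ and $\upsilon''(s)=\min\{1,s/B-1\}$ for $s\ge B$. Thus $\bm0\preceq\nabla^2\Upsilon\preceq\bI$ everywhere, and $\nabla^2\Upsilon\succeq\bI/4$ for $\|\x\|\ge2B$.
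\end{itemize}
For coefficients $|\gamma_t|\le1$, the function $\sum_t\gamma_t\varphi(\ip{\ba_t}{\x})$ has Hessian norm at most $4$ and vanishes near the origin. Its product with $\chi$ therefore has Hessian norm at most an absolute constant $C_1$. Define
\[
\ell_{ji}(\x)=\frac\sigma2\|\x\|^2-\frac\sigma{1-\nu}\ip{\bu_1}{\x}+4C_1w\,\Upsilon(\x)+w\,\chi(\x)\!\!\sum_{t\le K:\ (j,i)\in A_t}\!\!\varphi(\ip{\ba_t}{\x}).
\]
We call the $t$th term of the sum \emph{link $t$}.

The sum of the last two terms has a positive semidefinite Hessian. For $\|\x\|\le2B$ both are convex, and elsewhere the Hessian of the first dominates that of the second. Hence $\sigma\bI\preceq\nabla^2\ell_{ji}\preceq(\sigma+5C_1w)\bI$. Moreover,
\[
f_j-f=w\chi\sum_t(p_{jt}-p)\,\varphi(\ip{\ba_t}{\cdot}),
\]
whose Hessian norm is at most $C_1c_0\beta$. Since $\sigma\le L/2$, both assumptions hold with $c_0=1/(10C_1)$.

\subsection{Inaccurate points}

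If $\|\x\|>B$, then $f(\x)>0=f(\bm0)$, so $\x$ is not accurate. On the ball $\|\x\|\le B$, we have $f^\circ-4\tau WKB\le f\le f^\circ$. In particular, $|f^\star-f^\circ(\x^\circ)|\le4\tau WKB$.

Suppose that $\|\x\|\le B$ and $|\ip{\bu_t}{\x}|\le\tau$ for all $t>M$. By strong convexity,
\[
\frac{f^\circ(\x)-f^\circ(\x^\circ)}{f^\circ(\bm0)-f^\circ(\x^\circ)}\ge(1-\nu)\sum_{t=M+1}^K(\nu^{t-1}-\tau)_+^2.
\]
For $\tau=0$ and $K=\infty$, the right side equals $\nu^{2M}/(1+\nu)\ge e^{-2}/2>1/20$. We can thus fix $K$ large and then $\tau$ small, independently of $d$, so that no such $\x$ is $\frac1{20}$-accurate for $f$.

\subsection{The coupling}

Let $\omega$ consist of the seed and the vectors $\bu_t$. Let $\mathsf E_t$ be the run of the protocol with links $t,t+1,\dots,K$ deleted. It depends only on the seed, $\bu_1,\dots,\bu_t$ and $A_1,\dots,A_{t-1}$. This proves (i).

Let $\mathcal G$ be the following event. For every $t\le M$, every query point or output $\x$ of $\mathsf E_t$ with $\|\x\|\le3B$ satisfies $|\ip{\bu_s}{\x}|<\tau/2$ for all $s>t$. Given the variables that determine $\mathsf E_t$, each such $\bu_s$ is uniform on a unit sphere in a subspace of dimension $d-t$. Chebyshev's inequality and a union bound give
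\[
\mathbb P(\mathcal G^c)\le MKn(T+1)\,\frac{36B^2}{\tau^2(d-M)}.
\]
This is at most $0.01$ for large $d$.

We prove (ii) by induction over the steps of the protocol, for all $t\le M$ together. Suppose an agent has rank at most $t$ after a round. Then it and its neighbors had rank at most $t$ before the round. So it receives the same messages in the true run and in $\mathsf E_t$, and its rank is updated in the same way.

Suppose instead that an agent of rank $t'$ queries a sample at $\x$ and has rank at most $t$ afterwards. By induction, it makes the same query in $\mathsf E_{t'}$ and in $\mathsf E_t$. If $\|\x\|>3B$, then $\chi$ vanishes near $\x$ and the answers agree. Otherwise we compare the true sample with its version in $\mathsf E_t$, link by link.
\begin{itemize}
\item The links $s>t'$ vanish near $\x$, by the event $\mathcal G$ applied to $\mathsf E_{t'}$.
\item The links $s<t'$ are not deleted in $\mathsf E_t$.
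\item If the sample contains link $t'$, then the new rank is $t'+1\le t$, so this link is not deleted either.
\end{itemize}
Hence the answers and the new ranks agree, which proves (ii).

Finally, an agent of final rank at most $M$ has the same output as in $\mathsf E_M$. On $\mathcal G$, this output either has norm greater than $B$, or satisfies $|\ip{\bu_s}{\x}|\le\tau$ for all $s>M$. In both cases it is not $\frac1{20}$-accurate. This proves (iii). \qed

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}

Let $\varrho$ be the maximum of $\dist(\cU,\cV)\sqrt{|\cU|/n}$ over disjoint nonempty sets of equal size. Two sets of size $\lfloor n/2\rfloor$ show that $\varrho\ge1/\sqrt3$. Hence $a:=\lceil3\varrho\rceil\le5\varrho$.

We use the ball-growing procedure of \cite{Awe85}, with distances measured in the original graph. While vertices remain, pick a remaining vertex $v$. Take the least $i\ge0$ such that the ball of radius $(i+1)a$ around $v$ contains at most twice as many remaining vertices as the ball of radius $ia$. Then $i\le\log_2n$. Declare the remaining vertices of the smaller ball a cluster, and delete all vertices of the larger ball. The clusters cover at least $n/2$ vertices and are at pairwise distance more than $a$.

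If every cluster had fewer than $n/6$ vertices, we could group the clusters into two sets of at least $n/6$ vertices each. Trimming them to equal size would give $\varrho\ge a/\sqrt6>\varrho$, a contradiction. So some ball of radius $a\log_2n$, with center $o$, contains at least $n/6$ vertices.

Let $d_1\ge\dots\ge d_n$ be the distances from $o$ to the vertices. Suppose $d_i>a\log_2n$. Compare $\lceil i/6\rceil$ of the $i$ farthest vertices with equally many vertices of the ball. This gives $(d_i-a\log_2n)\sqrt{i/(6n)}\le\varrho$. Therefore $d_i\le a\log_2n+\varrho\sqrt{6n/i}$ for every $i$. By Minkowski's inequality,
\[
\rho\le\Big(\frac1n\sum_{i=1}^nd_i^2\Big)^{1/2}\le a\log_2n+\varrho\Big(6\sum_{i=1}^n\frac1i\Big)^{1/2}\lesssim\varrho\log n.
\]
This proves the lemma. \qed

\end{document}
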